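\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Mean Reversion Pays an Eigenvalue:\\ Exponential Utility and Linear Costs over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several correlated instruments follow a smooth, nondegenerate diffusion with sufficiently strong mean reversion, and are traded at linear costs of any fixed positive size. For exponential utility of terminal wealth we determine the long-run growth rate of the certainty equivalent. It is read off from the convex envelope of $\lambda(m)$, the principal Dirichlet eigenvalue of the generator on the bid-offer box centred at $m$. Untraded factors are allowed. When there are none, and $\lambda$ is nondegenerate at the relevant point, we also find the next term, which is proportional to the square root of the horizon. For multivariate Ornstein--Uhlenbeck prices the nondegeneracy always holds, and the exact no-trade zone, scaled by horizon and risk tolerance, converges to the image of the bid-offer box under $-\nabla\lambda$.
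\end{abstract}

\section*{Introduction}

How much a set of mean-reverting prices is worth to a trader who must cross the bid-offer is a basic question about statistical arbitrage. With linear costs one expects a no-trade (NT) zone, as in Davis \& Norman \cite{DN} and Shreve \& Soner \cite{SS}. With several correlated instruments, finding that zone is a free boundary problem in many variables. Even the limit of small costs leaves a problem that is in general solved numerically \cite{PST}.

Martin \& Sch\"oneborn \cite{MS} treat one mean-reverting instrument. By using a utility of incremental P\&L in place of a utility of wealth, they obtain equations for the best buffer, and a width proportional to the cube root of the cost. Their approach is developed in \cite{M12,M14,LC}. They point to the multivariate case as the next step, leave non-Markovian strategies aside, and ask whether trading remains worthwhile at every level of cost.

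For utility of wealth, the costfree problem is studied by Boguslavsky \& Boguslavskaya \cite{BB} and by F\"ollmer \& Schachermayer \cite{FS}, who connect it with large deviations. With exponential utility the certainty equivalent grows faster than the horizon $T$, and like $T^2$ for an Ornstein--Uhlenbeck (OU) price; see Guasoni, Nagy \& R\'asonyi \cite{GNR}, and \cite{HR} for weaker reversion. Dolinsky \cite{Dol} shows that quadratic costs reduce this to linear growth for one OU price. For linear costs, Guasoni \& Muhle-Karbe \cite{GMK} find the long-run rate with constant investment opportunities, and as in Liu \cite{Liu} the solution extends to independent assets. Long horizons with two correlated stocks and power utility are treated in \cite{Two}.

In this paper we keep the market of \cite{MS}, allow any number of correlated instruments, and use exponential utility of terminal wealth. The costs are fixed, the horizon is long, and all bounded strategies compete, Markovian or not. Our first result is that the growth rate is determined by a \emph{linear} eigenvalue problem: the rate at which prices escape from a box the size of the bid-offer. This holds for smooth nondegenerate diffusions satisfying the mean-reversion condition (\ref{eq:MR}), with or without untraded factors.

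Next we find the correction of order $\sqrt T$, with its constant. For this we assume that all coordinates are traded and that the eigenvalue is nondegenerate in the sense of Theorem~\ref{th:2}.

Finally, for multivariate OU prices we verify that assumption and identify the limiting shape of the exact NT zone. We know of no earlier results of this kind for correlated mean-reverting instruments at costs that are not small.

The upper bounds use martingales lying within the bid-offer, an idea due to Jouini \& Kallal \cite{JK} and Cvitani\'c \& Karatzas \cite{CK}, together with the usual entropy inequality. That a price which can stick inside the spread offers no arbitrage was observed by Guasoni \cite{Gua}; here the rate of sticking determines the value. The boundary layer behind the $\sqrt T$ term was suggested by a limiting case of the one-dimensional problem of Barles \& Soner \cite{BS}. The longer proofs are in the Appendix.

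\section*{Notational preliminaries; Costfree solution}

The mid prices $X_t\in\R^d$, which may be negative, obey
\begin{equation}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\label{eq:X}
\end{equation}
with $\mu,\sigma$ smooth and $\sigma$ invertible. The generator is $\LL=\mu\cdot\nabla+\frac12\mathrm{tr}(\sigma\sigma^\top\nabla^2)$. By mean reversion we mean that some smooth $\Psi\ge1$ satisfies
\begin{equation}
\frac{\log\Psi(x)}{|x|}\to+\infty,\qquad \frac{\LL\Psi(x)}{|x|\Psi(x)}\to-\infty\qquad(|x|\to\infty).
\label{eq:MR}
\end{equation}
These assumptions stand throughout.

The \emph{OU case} is $\mu(x)=-Bx$ with $\sigma$ constant, where the eigenvalues of $B$ have positive real parts. It satisfies (\ref{eq:MR}) with $\log\Psi=\gamma x^\top Sx$, where $B^\top S+SB=I$ and $\gamma$ is small. The extended model of \cite{MS}, with drift $-bx$ and volatility $\sigma(1+c^2x^2)^\nu$, satisfies it for $0\le\nu<\frac14$, with $\log\Psi=\gamma(1+x^2)^{1-2\nu}$.

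Trading one lot of instrument $i$ costs $\eps_i>0$. Put $K=\prod_i[-\eps_i,\eps_i]$, so that $x+K$ is the bid-offer box. A strategy is a bounded, right-continuous process $\theta_t$ of finite variation, given by a nonanticipating Borel functional of the observed path, with $\theta_{0-}=\theta$ and $\theta_T=0$. The bound may depend on the strategy. Interest is zero, so the cash generated is
\[
\Pi_t=-\int_{[0,t]}X\cdot d\theta-\sum_i\eps_i\int_{[0,t]}|d\theta_i|.
\]
The value function is the best certainty equivalent,
\[
V(T,x,\theta)=\sup\big\{-G\log\ex\, e^{-\Pi_T/G}\big\}.
\]
The risk tolerance $G$ only scales positions and values, so we take $G=1$. The time remaining is always written $s=T-t$.

Without costs, the value is the relative entropy of the measure that makes $X$ a martingale. For $dX=-bX\,dt+\sigma\,dW$ with $x=\theta=0$ this is $\frac12\int_0^Tb^2t\,dt=b^2T^2/4$, so the long-run rate is infinite.

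Write $\BB(m,w)=\{x:|x_i-m_i|<w_i\text{ for all }i\}$. The principal eigenpair $\lambda(m,w)$, $\phi(m,w;x)$ is defined by
\[
(\LL+\lambda)\phi=0\ \text{ and }\ \phi>0\ \text{ in }\BB(m,w),\qquad \phi=0\ \text{ on }\partial\BB(m,w),\qquad\phi(m,w;m)=1.
\]
We abbreviate $\lambda(m,\eps)$ to $\lambda(m)$, and write $\bar\lambda$ for the largest convex function below it. Adding a scalar to $\eps$ means adding it to each component.

\section*{Effect of costs: Main results}

\subsection*{The long-run rate}

\begin{theorem}\label{th:1}
For all $x,\vartheta\in\R^d$,
\begin{equation}
\lim_{T\to\infty}\frac{V(T,x,T\vartheta)}{T}=\min_{m\in x+K}\big\{\bar\lambda(m)+\vartheta\cdot m\big\}.
\label{eq:rate}
\end{equation}
The formula also holds when there are observed but untraded factors $Y\in\R^k$, from any initial value of $Y$. In that case the standing assumptions are imposed on $(X,Y)$, and $\lambda(m)$ is the limit as $R\to\infty$ of the principal eigenvalue on $\BB(m,\eps)\times(-R,R)^k$.
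\end{theorem}

Thus a trader who starts flat earns at the rate $\min_{x+K}\bar\lambda$. Without factors this is positive by Lemma~\ref{lem:eig}, so under the present objective mean reversion pays at every level of cost.

It is easy to see why the eigenvalue limits the value. If $X$ stays in $m+K$ throughout, every purchase is made at or above $m$ and every sale at or below it. A trader who starts flat then makes no profit, and this event has probability $e^{-\lambda(m)T+o(T)}$. The envelope appears because the market may first move to a random level with mean $m$ and stick there. The theorem says that every other way of doing badly can be made too improbable to matter.

\subsection*{The trading rule}

All our strategies are built from one rule. Choose a smooth function $\Lambda$ with positive definite Hessian, and half-widths $\eps_i<w_i<w_i'$, which may vary continuously with time. The position determines an \emph{anchor} price $z$ through
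\begin{equation}
\theta=-s\nabla\Lambda(z).
\label{eq:anchor}
\end{equation}
No trade is done while $X\in\BB(z,w')$. Meanwhile the anchor drifts at the rate $\dot z=(s\nabla^2\Lambda(z))^{-1}\nabla\Lambda(z)$. When $X$ reaches the boundary, one trades so that the new anchor $z'$ minimises $s\Lambda(m)+\theta\cdot m$ over $m\in\overline{\BB(X,w)}$, where $\theta$ is the old position.

The rule is run only while $s\ge s_0$, for some $s_0>0$. Along any continuous price path the anchor is bounded and has bounded speed between trades, so there are finitely many trades.

\begin{lemma}\label{lem:book}
The book value $N=\Pi+\theta\cdot z+s\Lambda(z)$ satisfies $\dot N=-\Lambda(z)$ between trades. At a trade,
\[
\Delta N\ge\sum_i(w_i-\eps_i)|\Delta\theta_i|.
\]
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:anchor}). At a trade, $\Delta\theta=-s\nabla\Lambda(z')-\theta$ is an outward normal to $\overline{\BB(X,w)}$ at $z'$, so $(z'-X)\cdot\Delta\theta=\sum w_i|\Delta\theta_i|$. Also $z$ is the unconstrained minimiser of $s\Lambda(m)+\theta\cdot m$, so $\Delta N\ge(z'-X)\cdot\Delta\theta-\sum\eps_i|\Delta\theta_i|$.
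\end{proof}

\subsection*{The square-root correction}

From now on there are no untraded factors unless we say so.

\begin{theorem}\label{th:2}
Let $m_0$ attain the minimum in (\ref{eq:rate}). Suppose that $H=\nabla^2\lambda(m_0)$ is positive definite, and that the tangent plane to $\lambda$ at $m_0$ lies strictly below $\lambda$ at every other point. Then
\begin{equation}
V(T,x,T\vartheta)=T\big(\lambda(m_0)+\vartheta\cdot m_0\big)
-4\sqrt T\sum_{i=1}^d\sqrt{(H^{-1})_{ii}}\,\Big|\frac{\partial\lambda}{\partial w_i}(m_0,\eps)\Big|+o(\sqrt T).
\label{eq:two}
\end{equation}
\end{theorem}

The proof explains the constant. Near $m_0$ one uses a buffer that exceeds the cost $\eps_i$ by approximately $\sqrt{(H^{-1})_{ii}/s}$. The profit made at its boundary has the same effect on utility as an absorbing wall at twice that excess. Integrating $2s^{-1/2}$ over the horizon gives $4\sqrt T$.

\subsection*{The exact NT zone}

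Let $\mathrm{NT}(T,x)$ be the set of positions $\theta$ from which every immediate trade strictly loses value:
\[
V(T,x,\theta+\Delta)-x\cdot\Delta-\sum_i\eps_i|\Delta_i|<V(T,x,\theta)\qquad\text{for all }\Delta\ne0.
\]
This definition involves only the true value function.

\begin{theorem}\label{th:3}
In the OU case the following hold for every $x$.
\begin{itemize}
\item[(a)] The Hessian of $\lambda$ is positive definite everywhere. Hence $\bar\lambda=\lambda$, and (\ref{eq:two}) holds for every $\vartheta$.
\item[(b)] As $T\to\infty$, in Hausdorff distance,
\[
T^{-1}\,\mathrm{NT}(T,x)\longrightarrow-\nabla\lambda(x+K).
\]
From any position there is an immediate trade, possibly zero, that loses no value and ends within $o(T)$ of $-T\nabla\lambda(x+K)$.
\item[(c)] Over all strategies that start flat,
\[
\inf\pr(\Pi_T\le0)=\exp\Big(-T\min_{x+K}\lambda+o(T)\Big).
\]
\end{itemize}
\end{theorem}

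The limiting zone is therefore a smoothly deformed box, whatever the correlations. Measured in the price direction its half-widths are exactly the costs $\eps_i$. There is no conflict with the cube root law, which concerns the limit of small costs with everything else held fixed.

\section*{Numerical examples}

Take $dX=-bX\,dt+\sigma\,dW$ and $x=\theta=0$, so that $m_0=0$. The operator $-\LL$ is conjugate to $-\frac12\sigma^2\partial_x^2+b^2x^2/2\sigma^2-b/2$. Bounding the potential on the interval gives
\[
0\le\lambda(0)-\Big(\frac{\pi^2\sigma^2}{8\eps^2}-\frac b2\Big)\le\frac{b^2\eps^2}{2\sigma^2}.
\]
In a cheap market, halving the cost thus roughly quadruples the long-run rate. The divergence as $\eps\to0$ is consistent with the $T^2$ growth of the costfree value.

For an expensive market take $\sigma=1$ and $b=\frac12$, as in \cite{MS}, with $\eps=1$. The cost is then one stationary standard deviation. Here $\phi=1-x^2$ and $\lambda(0)=1$. Let $O(x)=x-x^3/6-x^5/120-\cdots$ be the odd solution of $(\LL+1)O=0$. Differentiating the boundary conditions gives
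\[
\Big|\frac{\partial\lambda}{\partial w}\Big|=\frac{2e^{-1/2}}{\int_{-1}^1x^2e^{-x^2/2}\,dx}\approx2.435,\qquad
H=\Big|\frac{\partial\lambda}{\partial w}\Big|\Big(\frac{2O'(1)}{O(1)}-1\Big)\approx0.2457.
\]
Hence $V=T-c\sqrt T+o(\sqrt T)$ with $c\approx19.7$. The correction is large, so the leading term alone is accurate only at very long horizons.

\section*{Conclusions}

For exponential utility and diffusions satisfying (\ref{eq:MR}), we have reduced the long-run value of trading under linear costs to a Dirichlet eigenvalue on the bid-offer box. For OU prices the derivatives of the same eigenvalue give the $\sqrt T$ correction and the limiting NT zone.

We have not proved convergence of the exact zone outside the OU case, nor found the second term where $\bar\lambda<\lambda$. Cointegrated prices whose legs are traded separately do not satisfy (\ref{eq:MR}). We expect a transition to the cube root law when $\eps^2T$ is of order one, but our estimates are not uniform in $\eps$ and do not establish it.

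\section*{Appendix}

Positive constants $c,C$ may change from line to line and never depend on $T$.

\subsection*{Note on the eigenfunction}

We use the following standard facts on a box \cite{BNV}. The principal eigenvalue is positive, algebraically simple, and decreasing in the domain. If $(\LL+\ell)p\le0$ for some positive $p$, then $\ell\le\lambda$. The maximum principle holds for $\LL+\ell$ when $\ell<\lambda$.

By the \emph{edges} of a box we mean the points lying on at least two faces.

\begin{lemma}\label{lem:eig}
The function $\lambda(m,w)$ is smooth and positive, and $\lambda(m)/|m|\to\infty$. The function $\phi$ is jointly $C^1$ on $\{x\in\overline{\BB(m,w)}\}$, and jointly smooth off the edges. Its $x$-gradient is nonzero on the open faces and zero on the edges. Locally uniformly in $(m,w)$,
\[
-\log\phi\le C+C\log^+\big(1/\mathrm{dist}(x,\partial\BB)\big).
\]
\end{lemma}

\begin{proof}
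The growth of $\lambda$ follows from $\lambda\ge\inf_\BB(-\LL\Psi/\Psi)$.

Map each box affinely to a fixed cube. The operators become a smooth family $H_0^1\to H^{-1}$. By simplicity and the implicit function theorem, the eigenpair is smooth in $(m,w)$ with values in $\R\times H_0^1$. Interior and flat-boundary regularity give joint smoothness off the edges, and Hopf's lemma gives the nonzero gradient. A Harnack chain along a ray from the centre gives the bound on $-\log\phi$.

Let $\rho$ be the distance to a face. The barrier $C(1-e^{-n\rho})$, with $n$ large, gives $\phi\le C\rho$. Interior estimates then bound $\nabla_x\phi$. On the cube, the first parameter derivatives of $\phi$ therefore solve divergence-form equations with bounded data and zero boundary values. They are uniformly H\"older up to the boundary \cite[Theorems 8.15, 8.29]{GT}, and hence jointly continuous.

It remains to show that $\nabla_x\phi\to0$ at the edges. Take convergent parameters, and points $x_j$ at distance $r_j\to0$ from their nearest edge points $\bar x_j$. The functions $\phi(\bar x_j+r_j\,\cdot)/r_j$, extended by zero, are uniformly Lipschitz. After a linear change of variables, any subsequential limit $u\ge0$ is harmonic where positive and vanishes outside a wedge of angle $\omega<\pi$.

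Use polar coordinates $(\varrho,\alpha)$ across the wedge, with $|\alpha|\le\omega/2$, and fix $1<a<\pi/\omega$. Since $u\le C\varrho$, the maximum principle on $\{\varrho<R\}$, with $R\to\infty$, gives $u\le\gamma\varrho^a\cos a\alpha$ for every $\gamma>0$. So $u=0$. The ball of radius $r_j/2$ about $x_j$ meets at most one face, and the local gradient estimate there gives $\nabla_x\phi(x_j)\to0$.
\end{proof}

We record two consequences. First, at distance $\rho\to0$ from a face normal to the unit vector $e_i$,
\begin{equation}
\phi=\rho\big(|\partial_{x_i}\phi|+o(1)\big),\qquad
\nabla_x\phi=(\partial_{x_i}\phi)e_i+o(1),\qquad
\nabla_m\phi=-\nabla_x\phi+o(1).
\label{eq:face}
\end{equation}
These hold uniformly up to the edges, because $\phi$ is $C^1$ and vanishes on the face.

Second, for each $m_0$ there are a smooth $\psi(x)$ and a constant $C_0$ such that, for all $(m,w)$ near $(m_0,\eps)$,
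\begin{equation}
\tfrac12\le\psi\le1,\qquad(\LL+\lambda(m,w))\psi\le C_0\phi-1\qquad\text{on }\overline{\BB(m,w)}.
\label{eq:psi}
\end{equation}
Indeed, take $\psi=1-n^{-3/2}\sum_i((x_i-m_{0,i})/\eps_i)^{2n}$. On $m_0+K$ it tends to $1$ in $C^1$ as $n\to\infty$, while $\LL\psi\le-c\sqrt n$ on the boundary. Fix $n$ large, then $C_0$ large, and use continuity.

\subsection*{Note on shadow prices}

Put $J(T,x,m)=\sup_\theta\{V(T,x,\theta)-\theta\cdot m\}$, with $J(0,x,m)=0$ for $m\in x+K$.

\begin{lemma}\label{lem:dual}
Fix $t\le T$. On any filtered space suppose that
\[
dX=\big(\mu(X)+\sigma(X)\alpha\big)\,dt+\sigma(X)\,dW,\qquad X_0=x,
\]
and that $M$ is a continuous square-integrable martingale with $M_0=m$ and $X-M\in K$ on $[0,t]$. Then for any integrable $\Xi\ge J(T-t,X_t,M_t)$,
\[
J(T,x,m)\le\ex\Big[\tfrac12\int_0^t|\alpha|^2+\Xi\Big].
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law $Q$ of $X$ on $[0,t]$ has entropy at most $\frac12\ex\int_0^t|\alpha|^2$ relative to the law $\pr$ of (\ref{eq:X}). Given a strategy, let $v$ be the conditional certainty equivalent of $\Pi_T-\Pi_t$ under $\pr$. The Markov property gives $v\le V(T-t,X_t,\theta_t)\le\theta_t\cdot M_t+\Xi$.

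Since $M$ lies within the bid-offer, integration by parts gives $\Pi_t+\theta_t\cdot M_t\le\theta\cdot m+\int_0^t\theta_{u-}\cdot dM_u$. The integral has mean zero. Now apply Jensen's inequality in the form $-\log\ex_\pr e^{-F}\le\ex_QF+\mathrm{Ent}(Q|\pr)$ to $F=\Pi_t+v$.
\end{proof}

We call $\frac12\int|\alpha|^2$ the \emph{effort}. We construct such systems from a function $U(t,m,x)$ and a matrix $\beta$, by setting $dM=\beta\,dW$ and $\alpha=-\sigma^\top\nabla_xU$. Here $\beta$ is either a smooth function of $(t,m,x)$ or a given bounded adapted process. By It\^o's formula, $U$ plus the accumulated effort has drift
\[
\DD^\beta U=\partial_tU+\mu\cdot\nabla_xU-\tfrac12|\sigma^\top\nabla_xU|^2+\tfrac12\sum_j(\sigma_j\cdot\nabla_x+\beta_j\cdot\nabla_m)^2U.
\]
The columns $\sigma_j,\beta_j$ are held fixed in the last term. Note that $\DD^0(-\log p)=-(\partial_t+\LL)p/p$.

\begin{lemma}\label{lem:ver}
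Let $E$ be a closed ball, and $\OO$ a bounded, relatively open subset of $[0,T_1]\times E\times\R^d$. Suppose $U$ is smooth on $\OO$, has compact sublevel sets, and satisfies $\DD^\beta U\le a$ with $a\ge0$. A system started in $\OO$ stays there until the time $\tau$ at which $t=T_1$ or $M$ leaves $E$. The expectation of $U_\tau$ plus the effort spent is at most the initial value of $U$ plus $aT_1$.
\end{lemma}

\begin{proof}
The inequality holds if we also stop when $U$ reaches $n$. Since $U$ is bounded below, that happens with probability $O(1/n)$. Let $n\to\infty$ and use Fatou's lemma.
\end{proof}

In particular, take $\beta=0$ and $U=s\lambda(m)-\log\phi(m,\eps;x)$, for which $\DD^0U=0$. We may therefore \emph{freeze} $M$ at its current value $m$ until time $T$, with expected further effort at most
\begin{equation}
s\lambda(m)+C+C\log^+\big(1/\mathrm{dist}(x-m,\partial K)\big).
\label{eq:freeze}
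\end{equation}
The constant is locally uniform in $m$.

\subsection*{The long-run rate: proof of Theorem \ref{th:1}}

We begin without factors.

\medskip\noindent{\bf Upper bound.} Fix $m$ in the interior of $x+K$, and $\zeta>0$. Choose a finitely supported law with mean $m$ under which $\lambda$ has mean less than $\bar\lambda(m)+\zeta$. Approximating a step function and adjusting by a constant, we obtain a bounded Lipschitz $f$ with
\[
\ex f(W_1)=m,\qquad\ex\lambda(f(W_1))<\bar\lambda(m)+\zeta.
\]
On $[0,1]$ let $M_t=\ex_tf(W_1)$. Both $M$ and its volatility $\beta$ are bounded.

Let $u(y)=-\sum_i\log(1-y_i^2/\eps_i^2)$ and $U=n\,u(x-m)$, as a function of the variables $(m,x)$. Since $|\nabla^2u|\le C(1+|\nabla u|^2)$,
\[
\DD^\beta U\le Cn(1+|\nabla u|^2)-cn^2|\nabla u|^2,
\]
which is bounded above for $n$ large. By Lemma~\ref{lem:ver}, the effort on $[0,1]$ and $u(X_1-M_1)$ both have finite mean. Freeze at time $1$. Lemma~\ref{lem:dual} and (\ref{eq:freeze}) give, on letting $\zeta\to0$,
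\begin{equation}
\limsup_{T\to\infty}J(T,x,m)/T\le\bar\lambda(m).
\label{eq:Jup}
\end{equation}
As $V\le\theta\cdot m+J$ and $\bar\lambda$ is continuous, the upper bound follows.

\medskip\noindent{\bf Lower bound.} We use the following property.
\begin{quote}
(S) If $\ell<\lambda(m)$, there are $\eta>0$ and a smooth $p$ with $c\Psi\le p\le C\Psi$ and $(\LL+\ell)p\le0$ wherever $x\in\overline{\BB(m,\eps+\eta)}$.
\end{quote}
Without factors, $p=\phi(m,\eps+2\eta;\cdot)$ will do for small $\eta$. Put $g(\vartheta)=\inf_m\{\lambda(m)+\vartheta\cdot m\}$.

\begin{lemma}\label{lem:low}
Fix $\zeta>0$ and a compact set of initial states and slopes $\vartheta$. There is $C$ such that, for every $T>0$, some strategy from the position $T\vartheta$ has certainty equivalent at least $T(g(\vartheta)-\zeta)-C$. The strategy depends measurably on the data.
\end{lemma}

\begin{proof}
Take
\[
\Lambda(m)=g(\vartheta)-\zeta-\vartheta\cdot m+\gamma\sum_i\Big(\sqrt{1+(m_i-x_i)^2}-1\Big).
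\]
Since $\lambda$ is superlinear, $\Lambda\le\lambda-\zeta/2$ everywhere for some small $\gamma>0$, uniformly in the data. The initial anchor is $x$, and $N_0=T(g(\vartheta)-\zeta)$. Positions are bounded because $\nabla\Lambda$ is.

For $|z|$ large, (\ref{eq:MR}) gives $(\LL+\Lambda(z)+\zeta/4)\Psi\le0$ on $\BB(z,\eps+1)$. Cover the remaining values of $z$ by finitely many small balls. By (S) and upper semicontinuity of $\lambda$, each ball can be given a function $p_j$ that satisfies the same inequality, for $z$ in that ball, on a slightly enlarged box about $z$. Join these functions and $\Psi$ by a smooth partition of unity in $z$. For some $\eta>0$ the result $p(z,\cdot)$ satisfies, on $\overline{\BB(z,\eps+2\eta)}$,
\[
(\LL+\Lambda(z)+\zeta/4)p\le0,\qquad c\Psi\le p\le C\Psi,\qquad|\nabla_zp|\le Cp\,\mathbf 1_{\{|z|\le R\}}.
\]

Run the rule with $w=\eps+\eta$ and $w'=\eps+2\eta$, and consider $S=pe^{-N}$. Between trades its drift is at most $(C/s-\zeta/4)S$. At a trade, let $l$ be the length of the part of the segment $[z,z']$ in $\{|z|\le R\}$. Then $\Delta\log p\le Cl$. As $\Lambda$ is separable, and uniformly convex on that set, Lemma~\ref{lem:book} gives $\Delta N\ge csl$. So $S$ is a supermartingale while $s\ge s_0$, for a large constant $s_0$.

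Liquidate at $s=s_0$. Then $\Pi_T\ge N-C(1+|X|)$, so $e^{-\Pi_T}\le CS$ by (\ref{eq:MR}). Hence $\ex e^{-\Pi_T}\le Ce^{-N_0}$. If $T\le s_0$, liquidate at once.
\end{proof}

Now trade at time zero from $T\vartheta$ to $T\vartheta'$, paying $T\max_{m\in x+K}m\cdot(\vartheta'-\vartheta)$, and apply the lemma. By the minimax theorem,
\[
\liminf_{T\to\infty}\frac VT\ge\sup_{\vartheta'}\min_{m\in x+K}\big\{g(\vartheta')-m\cdot(\vartheta'-\vartheta)\big\}=\min_{m\in x+K}\big\{\bar\lambda(m)+\vartheta\cdot m\big\}.
\]

\medskip\noindent{\bf Untraded factors.} Allowing the factors to be traded at cost $R>|Y_0|$ can only raise $V$. Apply the result just proved in dimension $d+k$, and bound the envelope at $(m,0)$ by a finite convex combination of eigenvalues at points $(m_j,0)$. Letting $R\to\infty$ gives the upper bound.

The limit $\lambda$ is upper semicontinuous, being a decreasing limit, and is superlinear by (\ref{eq:MR}). So the proof of the lower bound applies unchanged once (S) is established.

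Let $(\lambda_{\eta,R},\phi_{\eta,R})$ be the eigenpair on $\BB(m,\eps+\eta)\times(-R,R)^k$, for $0\le\eta\le1$ and $R\ge1$, scaled so that $\max\phi_{\eta,R}/\sqrt\Psi=1$. At a maximum point,
\[
\frac{\LL\Psi}{2\Psi}\ge\frac{\LL\sqrt\Psi}{\sqrt\Psi}\ge-\lambda_{\eta,R}\ge-\lambda_{0,1},
\]
so that point lies in a fixed compact set. By interior and flat-boundary estimates, any sequence with $R\to\infty$ and $\eta\to\eta_*$ has a subsequence converging to an eigenpair $(\lambda_*,\phi_*)$ on $\BB(m,\eps+\eta_*)\times\R^k$. The limit has $0<\phi_*\le\sqrt\Psi$ and zero boundary values.

We claim that $\lambda_*\ge\lambda(m)$ if $\eta_*=0$. Let
\[
\tilde\Psi=\Psi-\chi(y)\,n^{-3/2}\sum_i\big((x_i-m_i)/\eps_i\big)^{2n},
\]
where $\chi\ge0$ is a smooth cutoff in the factor variable, equal to $1$ on a large ball. For $n$ large, $\tilde\Psi>0$, and $(\LL+\lambda_*+1)\tilde\Psi$ is negative outside a compact subset of the open cylinder, as in (\ref{eq:psi}). It is therefore at most $C\phi_*$ everywhere.

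For small $\gamma>0$, the function $u=\phi_*-\gamma\tilde\Psi$ then satisfies $(\LL+\lambda_*+C\gamma)u\ge0$. It is positive somewhere, and negative on the boundary of $\BB(m,\eps)\times(-R,R)^k$ for $R$ large. The maximum principle forces $\lambda(m)\le\lambda_{0,R}\le\lambda_*+C\gamma$, which proves the claim.

Consequently $\lim_{\eta\to0}\lim_{R\to\infty}\lambda_{\eta,R}=\lambda(m)$. Given $\ell<\lambda(m)$, we can thus choose $\eta_*>0$ with $\lambda_*>\ell$. Then $p=\Psi+C\phi_*$ satisfies (S) with $\eta=\eta_*/2$, for $C$ large. \qed

\subsection*{The square-root correction: proof of Theorem \ref{th:2}}

For a positive definite matrix $A$ put $|y|_A^2=y^\top Ay$ and $|y|_*^2=y^\top A^{-1}y$. Define
\[
\delta=s^{-1/2},\qquad v_i=|e_i|_*,\qquad\kappa=\sum_iv_i\Big|\frac{\partial\lambda}{\partial w_i}(m_0,\eps)\Big|,
\]
\[
\Lambda(m)=\lambda(m_0)+\nabla\lambda(m_0)\cdot(m-m_0)+\tfrac12|m-m_0|_A^2.
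\]
Fix $\eta>0$. We work on $|m-m_0|\le r$ and $s\ge s_0$, choosing $r$ small and then $s_0$ large. In this subsection $o(1)$ denotes a quantity that tends to zero uniformly as $r\to0$ and $s_0\to\infty$. For fixed $\ell>0$, smoothness and domain monotonicity give
\begin{equation}
\lambda(m,\eps+\ell\delta v)=\lambda(m)-\ell\delta\big(\kappa+o(1)\big).
\label{eq:wide}
\end{equation}

\medskip\noindent{\bf Lower bound.} Take $0<A<H$, so that $\Lambda<\lambda$ on a punctured ball about $m_0$.

The hypotheses make $\bar\lambda$ differentiable at $m_0$, with the same value and gradient as $\lambda$. Hence $-\nabla\lambda(m_0)-\vartheta$ lies in the normal cone of $x+K$ at $m_0$. The initial trade to the position $-T\nabla\lambda(m_0)$ is therefore done at the prices $m_0$. It leaves $z=m_0$ and $N_0=T(\lambda(m_0)+\vartheta\cdot m_0)$.

Run the rule with $w=\eps+\delta v$ and $w'=\eps+(\delta+\delta^2)v$ until the first time $\tau$ at which $s=s_0$ or $|z-m_0|\ge r/2$. Each trade projects $z$ in the norm $|\cdot|_A$ and moves it by $O(\delta^2)$, so $|z-m_0|\le r$ throughout. Put
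\[
p=\phi(z,\eps+2\delta v;X)+\eta\delta\psi(X),\qquad\kappa_+=2\kappa+(C_0+1)\eta,\qquad S=p\,e^{-N+2\kappa_+\sqrt s}.
\]
We show that $S$ is a supermartingale up to $\tau$.

Between trades, the motion of $z$ and $\delta$ contributes $O(\delta^2)$ to the drift of $p$. By (\ref{eq:psi}) the drift of $p$ is thus at most $(C_0\eta\delta-\lambda(z,\eps+2\delta v))p$. By Lemma~\ref{lem:book}, (\ref{eq:wide}) and $\Lambda\le\lambda$, the drift of $S$ is nonpositive.

At a trade, and for every anchor on the segment $[z,z']$, the price is at distance $\delta v_i+O(\delta^2)$ from some face $i$ of the box defining $\phi$. So (\ref{eq:face}) gives $\phi=\delta(|\nabla_zp|_*+o(1))$. The term $\eta\delta\psi$ absorbs the error, and $p\ge\delta|\nabla_zp|_*$. Since $\Delta\theta=-sA\Delta z$,
\[
\Delta\log p\le\frac{|\Delta z|_A}{\delta}=\delta|\Delta\theta|_*\le\delta\sum_iv_i|\Delta\theta_i|\le\Delta N.
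\]
Hence $S$ does not jump upwards.

It remains to continue after $\tau$. If $s=s_0$, liquidate; then $\Pi_T\ge N_\tau-C$. Otherwise $r/2\le|z-m_0|\le r$, and we claim that the tangent plane to $\Lambda$ at $z$ lies strictly below $\lambda$ everywhere. On a fixed ball about $m_0$ this holds because the plane touches $\Lambda$ only at $z$, and $\Lambda$ touches $\lambda$ only at $m_0$. Outside that ball, $\lambda$ exceeds its tangent plane at $m_0$ by at least $c(1+|m|)$, whereas the two planes differ by at most $Cr(1+|m|)$. This proves the claim for small $r$.

By compactness there is then $\zeta>0$ such that $g(\vartheta')\ge\Lambda(z)+\vartheta'\cdot z+\zeta$ for all such $z$, where $\vartheta'=-\nabla\Lambda(z)$. Continue with the strategy of Lemma~\ref{lem:low}. In both cases, since $p\ge\eta\delta/2$ and $\kappa_+>0$,
\[
\ex_\tau e^{-\Pi_T}\le Ce^{-N_\tau}\le CS_\tau.
\]
Hence $V\ge N_0-2\kappa_+\sqrt T-C$. Letting $\eta\to0$ and $A\to H$ gives the lower bound in (\ref{eq:two}).

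\medskip\noindent{\bf Upper bound.} Now take $A>H$, so that $\Lambda-\lambda\ge c|m-m_0|^2$ near $m_0$. Fix $\ell\in(0,2)$. We build a shadow price that moves only when $X-M$ is in a thin layer near $\partial K$.

\medskip\noindent\emph{Step 1: the profile of the layer.} Since
\[
\int_0^\infty\min(1,\rho^{-2})\,d\rho=2,
\]
there is a smooth $f$, compactly supported in some interval $(0,R)$, with $0\le f<\min(1,\rho^{-2})$ and $\int f=\ell$. The map $\xi=\rho+\int_\rho^\infty f$ is an increasing diffeomorphism from $(0,\infty)$ to $(\ell,\infty)$.

Define $u(\xi)$ by $u'=-1/\rho$, with $u=-\log\xi$ for $\xi\ge R$. Then $u+\log(\xi-\ell)$ is bounded, and $u''=1/(\rho^2(1-f))$. For $\xi\le R$ put
\[
h=\frac{u''}{1+u''}=\frac1{1+\rho^2(1-f)}.
\]
Then $(1-h)^2u''+h^2=h<\rho^{-2}$. Together with the blow-up of $u'$ at $\ell$, this gives
\begin{equation}
(1-h)^2u''+h^2-u'^2\le-c(1+|u'|)\qquad(\ell<\xi\le R).
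\label{eq:prof1}
\end{equation}
Extend $h$ smoothly, with $0\le h\le1/(1+\xi^2)$ for $\xi\ge R$ and $h=0$ for $\xi\ge R+1$. Then
\begin{equation}
\big((1-h)^2-1\big)u''+h^2\le-h/\xi^2\qquad(\xi\ge R).
\label{eq:prof2}
\end{equation}

\medskip\noindent\emph{Step 2: the domain.} The function $\Gamma(y)=|\nabla_x\phi(m_0,\eps;m_0+y)|_*$ is continuous on $K$ and vanishes on the edges. By mollifying $(\Gamma-3\eta/32)^+$, choose a smooth $\chi\ge0$ with $\Gamma-\eta/8\le\chi\le(\Gamma-\eta/16)^+$ on $K$. Set
\[
p=\phi(m,\eps+\ell\delta v;x)-\eta\delta\psi(x),\qquad q=\delta\chi(x-m),\qquad\xi=p/q,
\]
\[
\OO=\{s\ge s_0,\ |m-m_0|\le r,\ x-m\in K,\ p>\ell q\},
\]
with $\xi=\infty$ where $q=0$. If $x-m\in\partial K$, then (\ref{eq:face}) gives $\phi=\ell\delta(\Gamma+o(1))$, so $p-\ell q\le-\eta\delta/8$. As $p-\ell q$ is uniformly Lipschitz in $x$,
\begin{equation}
\mathrm{dist}(x-m,\partial K)\ge c\delta\qquad\text{on }\OO.
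\label{eq:inside}
\end{equation}

Put $\kappa_-=\ell\kappa-(C_0+1)\eta$ and
\[
U=s\Lambda(m)-2\kappa_-\sqrt s-\log q+u(\xi).
\]
For $\xi\ge R$ the last two terms equal $-\log p$, and this defines $U$ smoothly where $q=0$. Also
\begin{equation}
U=s\Lambda(m)-2\kappa_-\sqrt s-\log(p-\ell q)+O(1),
\label{eq:Usize}
\end{equation}
so $U$ has compact sublevel sets in $\OO$.

Call $\OO\cap\{\xi\le R+1\}$ the layer. There $\chi>0$ and $\phi=O(\delta)$, so $x-m$ is within $o(1)$ of a face and is bounded away from the edges. The second derivatives of $\phi$ are therefore bounded in the layer, and by (\ref{eq:face})
\[
q\nabla_x\xi=\nabla_x\phi+o(1),\qquad q\nabla_m\xi=-\nabla_x\phi+o(1),\qquad|\nabla_x\phi|_*\ge\chi+\eta/16-o(1).
\]
Consequently $|\nabla_m\xi|_*\ge1/\delta$ and $\Sigma:=|\sigma^\top\nabla_x\xi|^2\ge c/q^2$. Define
\[
\beta=-h(\xi)\,\frac{A^{-1}\nabla_m\xi}{|\nabla_m\xi|_*^2}\,(\sigma^\top\nabla_x\xi)^\top
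\]
in the layer, and $\beta=0$ elsewhere. This is smooth on $\OO$, with $|\beta|\le Ch$, and in the layer
\begin{equation}
(\sigma_j\cdot\nabla_x+\beta_j\cdot\nabla_m)\xi=(1-h)\,\sigma_j\cdot\nabla_x\xi,\qquad s\,\mathrm{tr}(\beta^\top A\beta)\le h^2\Sigma.
\label{eq:beta}
\end{equation}

\medskip\noindent\emph{Step 3: $\DD^\beta U\le0$.} By (\ref{eq:psi}) and $\partial_tp=O(\delta^3)$,
\[
\big(\partial_t+\LL+\lambda(m,\eps+\ell\delta v)\big)p\ge\eta\delta(1-C_0\phi)-O(\delta^3)\ge-C_0\eta\delta p.
\]
So for $\xi\ge R$, (\ref{eq:wide}) gives
\[
\DD^0U=-\Lambda+\kappa_-\delta-(\partial_t+\LL)p/p\le0.
\]
This settles the region outside the layer.

In the layer $q\le C\delta$. For derivatives in $(m,x)$ we have $\nabla\xi=O(1/q)$ and $\nabla\log q=O(\delta/q)$. The second derivatives and the time derivatives of $\xi$ and $\log q$ are $O(\delta/q^2)$, as one sees by differentiating $q\xi=p$. For $R\le\xi\le R+1$, the terms containing $\beta$ are therefore bounded using (\ref{eq:beta}) and (\ref{eq:prof2}):
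\[
\DD^\beta U-\DD^0U\le-\frac{h\Sigma}{2\xi^2}+\frac{Ch\delta}{q^2}.
\]
For $\xi\le R$, (\ref{eq:beta}) and (\ref{eq:prof1}) give
\begin{align*}
\DD^\beta U&\le\tfrac12\Sigma\big[(1-h)^2u''+h^2-u'^2\big]+C(1+|u'|)\delta/q^2\\
&\le(1+|u'|)(C\delta-c)/q^2.
\end{align*}
Both bounds are nonpositive once $s_0$ is large.

Run this system until $s=s_0$ or $|M-m_0|=r$, and then freeze. By (\ref{eq:freeze}) and (\ref{eq:inside}), freezing takes expected effort at most $s\lambda(M)+C\log s+C$. By (\ref{eq:Usize}) this is at most $U+C$, since either $s=s_0$ or $\Lambda(M)-\lambda(M)\ge cr^2$. Lemma~\ref{lem:ver} now shows that, from any point of $\OO$, the expected effort up to time $T$ is at most $U+C$.

\medskip\noindent\emph{Step 4: entering $\OO$.} The point $x-m_0$ may lie on $\partial K$, so a short initial phase is needed. Fix $\gamma\in(0,1)$ and put $t_0=\gamma/\sqrt T$. Let
\[
dM=\sigma(X)\,dW,\qquad M_0=m_0,\qquad X_t=M_t+(1-t\sqrt T)(x-m_0)
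\]
up to $t_0\wedge\tau$, where $\tau$ is the first time that $|M-m_0|=r$. Here $|\alpha|\le C\sqrt T$. So, with $C_1$ independent of $\gamma$, the effort is at most $C_1\gamma\sqrt T$, and
\[
T\,\ex\Lambda(M_{t_0\wedge\tau})\le T\lambda(m_0)+C_1\gamma\sqrt T.
\]

If $\tau>t_0$, then $X_{t_0}-M_{t_0}$ is a fixed interior point of $K$. For large $T$ the system is then in $\OO$, with $U\le T\Lambda(M_{t_0})-2\kappa_-\sqrt T+C$, and we continue as in Step 3.

If $\tau\le t_0$, freeze at $\tau$. The distance of $X-M$ from $\partial K$ is at least $c\tau$, and $\Lambda-\lambda\ge cr^2$. So the expected further effort is at most $T\Lambda(M_\tau)-2\kappa_-\sqrt T+C+C\log^+(1/\tau)$. The last term has bounded mean, because $\pr(\tau\le t)\le Ct$.

Lemma~\ref{lem:dual} gives
\[
J(T,x,m_0)\le T\lambda(m_0)-(2\kappa_--2C_1\gamma)\sqrt T+O(1).
\]
Let $\gamma\to0$, $\eta\to0$, $\ell\to2$ and $A\to H$. Since $V\le T\vartheta\cdot m_0+J$, this is the upper bound in (\ref{eq:two}). \qed

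\subsection*{Notes on the OU case: proof of Theorem \ref{th:3}}

\noindent{\bf (a)} We use the Pr\'ekopa--Leindler inequality on Wiener space \cite{FU}. If nonnegative measurable functionals satisfy
\[
F_0(\omega)\ge\sqrt{F_+(\omega+h)F_-(\omega-h)}\;e^{-\|h\|^2/2}
\]
for all paths $\omega$ and all Cameron--Martin shifts $h$, where $\|h\|^2=\int|\dot h|^2$, then $\ex F_0\ge\sqrt{\ex F_+\,\ex F_-}$.

Fix a smooth, compactly supported $f$. Let $\lambda_a(m)$ be the principal eigenvalue of $-\LL+af$ on $\BB(m,\eps)$, which is smooth in $(m,a)$. Let $X^m(\omega)$ be the solution started at $m$ and driven by $\omega$, and put
\[
F_{m,a}=\exp\Big(-a\int_0^Tf(X^m_t)\,dt\Big)\,\mathbf 1\{X^m\text{ stays in }\BB(m,\eps)\}.
\]
By the Feynman--Kac formula, $\ex F_{m,a}=e^{-\lambda_a(m)T+o(T)}$.

The solution is affine in $(m,\omega)$. For $e\in\R^d$, stability of the drift gives
\[
\|X^{m+e}(\omega+h)-X^{m-e}(\omega-h)\|_{L^2[0,T]}\le C(|e|+\|h\|).
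\]
Since the box is convex and $f$ is Lipschitz,
\[
\sqrt{F_{m+e,a}(\omega+h)\,F_{m-e,-a}(\omega-h)}\;e^{-\|h\|^2/2}\le F_{m,0}(\omega)\exp\big(C|a||e|\sqrt T+Ca^2T\big).
\]
Apply the inequality and let $T\to\infty$:
\[
\tfrac12\big(\lambda_a(m+e)+\lambda_{-a}(m-e)\big)\ge\lambda(m)-Ca^2.
\]
Thus the Hessian of $\lambda_a(m)+Ca^2$ in $(m,a)$ is positive semidefinite at $a=0$.

Suppose that $e^\top\nabla^2\lambda(m)e=0$ for some $e\ne0$. Then the mixed derivative $e\cdot\nabla_m\partial_a\lambda_a$ vanishes at $(m,0)$, for every $f$. At $a=0$ we have $\partial_a\lambda_a=\int f\pi_m$, where $\pi_m=\phi\phi^*/\int\phi\phi^*$ and $\phi^*$ is the adjoint eigenfunction. Hence $e\cdot\nabla_m\pi_m=0$ throughout the open box.

Choose $i$ such that the $i$th component of $e$ is nonzero. Near an interior point of the upper $i$th face, Hopf's lemma shows that $\pi_m$ is $(m_i+\eps_i-x_i)^2$ times a smooth positive function of $(m,x)$. So $e\cdot\nabla_m\pi_m$ is nonzero close to that face, which is a contradiction.

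\medskip\noindent{\bf (b)} For $y\in K$ put $F_T(m,y)=J(T,m+y,m)\ge0$. It is nondecreasing in $T$, since one may liquidate early. By (\ref{eq:freeze}), $F_T(m,0)$ is finite. By (\ref{eq:Jup}), and Lemma~\ref{lem:low} with $\vartheta=-\nabla\lambda(m)$, we have $F_T(m,0)/T\to\lambda(m)$.

The quantity $\Pi_T-\theta\cdot m$ is the cash generated by the same trades at the prices $X-m$. These prices start at $y$ and follow the OU equation with the extra drift $-Bm$. Girsanov's theorem therefore gives
\[
F_T(m,y)-\tfrac12T|\sigma^{-1}Bm|^2=\sup\Big\{-\log\ex\exp\big(-\Pi_T-(\sigma^{-1}Bm)\cdot W_T\big)\Big\}.
\]
On the right the price is the OU process started at $y$, and the supremum is over strategies and initial positions. By H\"older's inequality the expression in braces is jointly concave in the strategy and $m$. Hence the left side is concave in $m$.

Next take distinct $y,y'\in K$, and set $t=|y-y'|/\sqrt T$, with $T$ large. Apply Lemma~\ref{lem:dual} with $M=m+\sigma W$, and with $X-M$ moving linearly from $y$ to $y'$ during $[0,t]$. The expected effort is at most $CTt$, locally uniformly in $m$. By the concavity just proved, $\ex F_T(M_t,y')\le F_T(m,y')+CTt$. So
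\[
F_T(m,y)\le F_T(m,y')+C\sqrt T\,|y-y'|.
\]
We use this first with $y'=0$, which shows that $F_T$ is finite, and then with all $y'$.

It follows that $F_T(m,y)/T\to\lambda(m)$ uniformly in $y$. When concave functions converge pointwise to a smooth limit, their supergradients converge locally uniformly \cite[Theorem 24.5]{Roc}. Apply this, along any sequence of points $y$, to $F_T/T-\frac12|\sigma^{-1}Bm|^2$, and combine it with the bound in $y$. We find that
\[
m\mapsto J(T,x,m)/T-\lambda(m)
\]
has Lipschitz constant $\omega_T\to0$ on $x+K$.

Suppress $T$ and $x$. The function $V$ is finite and concave, and $J$ is a closed convex function with domain $x+K$. Moreover $V(\theta)=J(m)+\theta\cdot m$ exactly when $-\theta\in\partial J(m)$, and every $\theta$ has such an $m$.

If $m$ is interior and $-\theta\in\partial J(m)$, then $|\theta/T+\nabla\lambda(m)|\le\omega_T$. For $\Delta\ne0$,
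\[
V(\theta+\Delta)-V(\theta)\le m\cdot\Delta<x\cdot\Delta+\sum_i\eps_i|\Delta_i|.
\]
So $\theta\in\mathrm{NT}$. Every point of $-\nabla\lambda(x+K)$ is thus at distance at most $\omega_T$ from $\mathrm{NT}/T$.

Conversely, let $\theta$ be arbitrary and $-\theta\in\partial J(m)$. The set $\partial J(m)$ is the sum of the normal cone to $x+K$ at $m$ and the closed convex hull of the limits of gradients at nearby interior points \cite[Theorem 25.6]{Roc}. Hence $\theta=\theta'-\Delta$, where $\Delta$ is in that cone, $-\theta'\in\partial J(m)$, and $|\theta'/T+\nabla\lambda(m)|\le\omega_T$. Then
\[
V(\theta+\Delta)-V(\theta)=m\cdot\Delta=x\cdot\Delta+\sum_i\eps_i|\Delta_i|,
\]
so the trade $\Delta$ loses no value. If $\theta\in\mathrm{NT}$ this forces $\Delta=0$. Both assertions of (b) follow.

\medskip\noindent{\bf (c)} We have $\pr(\Pi_T\le0)\le\ex e^{-\Pi_T}$, so Theorem~\ref{th:1} and (a) give the upper bound. For $m$ in the interior of $x+K$, the price stays in $m+K$ with probability $e^{-\lambda(m)T+o(T)}$, and on that event $\Pi_T\le0$ for every strategy. Continuity of $\lambda$ gives the lower bound. \qed

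\end{document}
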